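# On the Sharp Smoothness of Tabular Policy Optimization in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how smooth the average reward of an ergodic tabular Markov decision process (MDP) is as a function of the policy. Let $\tau$ bound the mixing times and $b\le\tau$ the spans of the relative value functions. On policies that give every action probability at least $\alpha\ge0$, the worst-case smoothness constant is
$$\Theta\Big(\min\Big\{|\mathcal A|\,b\,\tau,\ \frac b\alpha,\ \frac{\sqrt b}{\alpha^{3/2}},\ \frac{|\mathcal S|}{\alpha^2}\Big\}\Big).$$
For $\alpha=0$ and $b=\tau$, this removes a factor $\tau$ from the $O(|\mathcal A|\tau^3)$ bound of Kumar et al. (2024), and shows that nothing more can be removed. For softmax policies the worst-case constant is $\Theta(\min\{\sqrt b,|\mathcal S|\})$. We also find the sharp order, in terms of $\tau$ and $|\mathcal S|$, of every softmax derivative. In particular, the discounted softmax objective is $(1-\gamma)^{-3/2}$-smooth. Earlier analyses give the exponents $3$ and $2$, and $3/2$ is optimal.

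## 1 Introduction

The average reward criterion models systems that run indefinitely, such as queues, communication networks and inventories. Gradient methods for these problems are usually analyzed through a bound $L$ on the Hessian of the objective. The step size is $1/L$, and the guaranteed number of iterations is proportional to $L$.

For discounted MDPs, the standard values of $L$ are powers of $1/(1-\gamma)$ and diverge as $\gamma\to1$. Kumar et al. (2024) therefore proved smoothness of the average reward directly, and identify this as their primary contribution. They obtain
$$L=O\big(|\mathcal A|\,C_m^3\big),\tag{1}$$
where $C_m$ is a mixing constant, and deduce an $O(1/k)$ rate for projected policy gradient.

We ask how far (1) can be improved. Is the cube necessary? Can the mixing constant be replaced by the span of the value function, as elsewhere in average reward theory? What changes when policies are kept away from the boundary of the simplex, or are parameterized by softmax? We answer each question with matching upper and lower bounds.

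### 1.1 Related Work

For discounted MDPs, Agarwal et al. (2021) and Mei et al. (2020) use the constant $8/(1-\gamma)^3$ for softmax policies. The former also prove the constant $2\gamma|\mathcal A|/(1-\gamma)^3$ for the direct parameterization. Yuan et al. (2022) reduce the softmax constant to $O((1-\gamma)^{-2})$, the best dimension-free bound we know of. Liu et al. (2023) show that exact projected policy gradient converges for every constant step size, without using smoothness.

For average reward MDPs, Bai et al. (2023) assume smoothness, and Ganesh et al. (2025) prove an approximate form of it for general parameterizations. In the tabular case, Kumar et al. (2024) prove (1). Cheng et al. (2024) give $O(|\mathcal S|^{3/2}|\mathcal A|t_{\rm rel}^2)$, where $t_{\rm rel}$ is the inverse spectral gap. Policies with a floor on the action probabilities are used by Cheng et al. (2024) and, for total reward MDPs, by Lee and Ryu (2025). We know of no matching lower bounds in this literature.

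Several of our tools are classical.

- The second moment bound on advantages is the total variance argument (Sobel, 1982; Azar et al., 2013).
- The fractional linear dependence on the policy at one state also underlies the line theorem of Dadashi et al. (2019).
- Sensitivity of order $|\mathcal S|$ under relative perturbations goes back to O'Cinneide (1993). Our terms involving $|\mathcal S|$ are higher-order analogues.
- The determinant expansion in Appendix B is a form of the Markov chain tree theorem (Anantharam and Tsoucas, 1989); see also Müller and Montúfar (2022). Its last-exit interpretation is that of Wilson (1996).
- Bounding a covariance matrix by sums of influences is the idea of spectral independence (Anari et al., 2020).

### 1.2 Contributions

- **Sharp Smoothness of the Average Reward:** We find the worst-case constant jointly in $|\mathcal S|,|\mathcal A|,b,\tau,\alpha$, with no logarithmic factors. The mixing time matters only when $\alpha<1/(|\mathcal A|\tau)$.
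- **A Square Root Law for Softmax Policies:** The constant is $\Theta(\min\{\sqrt b,|\mathcal S|\})$. The main step is a Bernstein-type inequality that bounds the Hessian by the largest $\ell_1$ norm of the gradient.
- **Derivatives of All Orders:** The $k$-th softmax derivative has worst-case norm $\Theta_k(\min\{\sqrt\tau,|\mathcal S|\}^{k/2})$.
- **Extension to Discounted Reward MDPs:** The optimal dimension-free bound on the $k$-th softmax derivative has order $(1-\gamma)^{-1-k/4}$.

## 2 Preliminaries

### 2.1 Average Reward MDP Formulation

An MDP has finite state and action spaces with $|\mathcal S|,|\mathcal A|\ge2$, a kernel $P$, and rewards $r(s,a)\in[0,1]$. Let $\Pi$ be the set of randomized stationary policies. For any $u\in\mathbb R^{\mathcal S\times\mathcal A}$, including a policy, write
$$u_s=u(s,\cdot),\qquad P^u(s'|s)=\sum_au(s,a)P(s'|s,a),\qquad r^u(s)=\sum_au(s,a)r(s,a).$$
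The span of a vector is $\operatorname{sp}(x)=\max x-\min x$.

**Assumption 1.** For every $\pi\in\Pi$, the matrix $P^\pi$ is irreducible and aperiodic.

Let $d^\pi$ be the stationary distribution. The average reward $\rho^\pi=\langle d^\pi,r^\pi\rangle$ is a rational function of $\pi$ with no pole on $\Pi$. The relative value function and the advantage are defined by
$$\rho^\pi\mathbf 1+v^\pi=r^\pi+P^\pi v^\pi,\qquad A^\pi(s,a)=r(s,a)-\rho^\pi+\sum_{s'}P(s'|s,a)v^\pi(s')-v^\pi(s).$$
Let $\mathcal U=\{u:\sum_au(s,a)=0\text{ for all }s\}$ be the space of directions within $\Pi$. The performance difference identity and the policy gradient theorem (Cao, 2007) state that, for $z\in\mathcal U$,
$$\rho^{\pi'}-\rho^\pi=\sum_sd^{\pi'}(s)\langle\pi'_s-\pi_s,A^\pi_s\rangle,\qquad D\rho(\pi)[z]=\sum_sd^\pi(s)\langle z_s,A^\pi_s\rangle.\tag{2}$$

For $2\le b\le\tau$, let $\mathcal M(b,\tau)$ be the class of MDPs on $(\mathcal S,\mathcal A)$ that satisfy Assumption 1 and, for every $\pi\in\Pi$, the following two conditions.

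1. $\operatorname{sp}(v^\pi)\le b$.
2. For every $g:\mathcal S\to\mathbb R$, the relative value function $v^\pi_g$ of the reward $g$ satisfies $\operatorname{sp}(v_g^\pi)\le\tau\operatorname{sp}(g)$.

The second condition implies the first with $b=\tau$. The smallest constant $\tau_0$ in the second condition satisfies $\tau_0\le C_m\le1+2\tau_0$, where $C_m$ is the constant in (1) (Appendix A.6).

Let $\Pi_\alpha=\{\pi\in\Pi:\pi(a|s)\ge\alpha\text{ for all }s,a\}$ and
$$L(\alpha)=\max_{\pi\in\Pi_\alpha}\ \max_{u\in\mathcal U,\ \|u\|_2=1}\big|D^2\rho(\pi)[u,u]\big|.$$
Up to a factor of two, $L(0)$ is the best value of the restricted smoothness constant of Kumar et al. (2024). For softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, put $F(\theta)=\rho^{\pi_\theta}$ and
$$L_k^{\rm sm}=\sup_\theta\ \max_{\|w\|_2=1}\big|D^kF(\theta)[w,\dots,w]\big|.$$

### 2.2 Relationship to Discounted Reward MDPs

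Take any kernel $P$ and any $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. Write $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$ for the discounted value and $J^\pi=V^\pi/H$ for its normalization.

For a distribution $\nu$ with full support, the *reset MDP* has kernel $\gamma P(\cdot|s,a)+(1-\gamma)\nu$. It satisfies Assumption 1. Substitution in the Bellman equation gives
$$\rho^\pi=\langle\nu,J^\pi\rangle,\qquad v^\pi=V^\pi.\tag{3}$$
Hence condition 2 holds with constant $H$. If the rewards lie in $[0,c]$, condition 1 holds with constant $cH$.

## 3 Main Results

**Theorem 1.** *Let $2\le b\le\tau$ and $0\le\alpha\le1/(2|\mathcal A|)$. With the convention $1/0=\infty$, let*
$$\Lambda=\min\Big\{|\mathcal A|\,b\,\tau,\ \frac b\alpha,\ \frac{\sqrt b}{\alpha^{3/2}},\ \frac{|\mathcal S|}{\alpha^2}\Big\}.$$
*Every MDP in $\mathcal M(b,\tau)$ has $L(\alpha)\le9\Lambda$. Some MDP in $\mathcal M(b,\tau)$ has $L(\alpha)\ge10^{-4}\Lambda$.*

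**Theorem 2.** *Every MDP in $\mathcal M(b,\tau)$ satisfies*
$$L_2^{\rm sm}\le\sup_\theta\|\nabla F(\theta)\|_1\le\min\{\sqrt b,|\mathcal S|\}.$$
*Some MDP in $\mathcal M(b,\tau)$ has $L_2^{\rm sm}\ge c_2\min\{\sqrt b,|\mathcal S|\}$, where $c_2>0$ is an absolute constant.*

**Theorem 3.** *Let $k\ge1$ and $\kappa=\min\{\sqrt\tau,|\mathcal S|\}$. Every MDP in $\mathcal M(\tau,\tau)$ has $L_k^{\rm sm}\le k!\,10^k\kappa^{k/2}$. Some MDP in $\mathcal M(\tau,\tau)$ has $L_k^{\rm sm}\ge c_k\kappa^{k/2}$, where $c_k>0$ depends only on $k$.*

Table 1 lists the regimes of Theorem 1. On the full simplex the span cannot replace the mixing time, since $L(0)$ can have order $|\mathcal A|\tau$ when $b=2$. For the same MDPs, the softmax objective is $\sqrt2$-smooth. All proofs are in the Appendix.

**Table 1: The four regimes of Theorem 1**

| Range of $\alpha$ | Worst-case order of $L(\alpha)$ | Extremal MDP |
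|---|---|---|
| $\alpha\le\frac1{\lvert\mathcal A\rvert\tau}$ | $\lvert\mathcal A\rvert b\tau$ | two states, a constant fraction of the actions move |
| $\frac1{\lvert\mathcal A\rvert\tau}\le\alpha\le\frac1b$ | $b/\alpha$ | two states, fewer actions move |
| $\frac1b\le\alpha\le\frac{\lvert\mathcal S\rvert^2}b$ | $\sqrt b/\alpha^{3/2}$ | gambler's ruin on about $\sqrt{\alpha b}$ states |
| $\frac{\lvert\mathcal S\rvert^2}b\le\alpha$ | $\lvert\mathcal S\rvert/\alpha^2$ | gambler's ruin on about $\lvert\mathcal S\rvert$ states |

### 3.1 Key Ideas and Proof Outline

#### 3.1.1 Smoothness of the average reward

The usual proofs differentiate a matrix inverse twice and lose a factor of the horizon each time. We instead bound the second derivative by the first. The first derivative is controlled by the following estimates.

**Lemma 1.** *For every policy $\pi$ and state $s$:*

*(a) $\operatorname{sp}(A^\pi_s)\le2b$;*

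*(b) $\sum_{s',a}d^\pi(s')\pi(a|s')A^\pi(s',a)^2\le b$;*

*(c) $d^\pi(s)\sum_a\pi(a|s)|A^\pi(s,a)|\le1$.*

Now vary the policy at a single state. Every directional derivative of $\rho$ is then a quadratic polynomial divided by the square of a mean return time. Such a function cannot change quickly without being large nearby. This is the mechanism of Bernstein's inequality for polynomials.

**Lemma 2.** *Let $u,z\in\mathcal U$, with $u$ supported on a single state $s$.*

*(a) If $\alpha>0$ and $\pi\in\Pi_\alpha$, then*
$$|D^2\rho(\pi)[u,z]|\le\frac9{2\alpha}\operatorname{sp}(u_s)\max_{\pi'\in\Pi_{\alpha/2}}|D\rho(\pi')[z]|.$$

*(b) For every $\theta$,*
$$|D^2F(\theta)[u,z]|\le\operatorname{sp}(u_s)\,\sup_{\theta'}|DF(\theta')[z]|.$$

Summing these bounds over states by Cauchy–Schwarz would lose a power of $|\mathcal S|$. The symmetry of the Hessian avoids this loss. Call $z\in\mathcal U$ a *swap* if each $z_s$ equals $e_a-e_{a'}$ for some actions $a,a'$ that may depend on $s$.

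**Lemma 3.** *Let $B$ be a symmetric bilinear form on $\mathcal U$. Suppose that $|B(u,z)|\le c\operatorname{sp}(u_s)$ whenever $u$ is supported on one state $s$ and $z$ is a swap. Then $|B(u,u)|\le c\|u\|_2^2$ for all $u\in\mathcal U$.*

Lemmas 1–3 give the upper bound of Theorem 2 and the last three terms of $\Lambda$. The mixing time is needed only for the first term.

**Lemma 4.** *$L(0)\le2|\mathcal A|b\tau$.*

#### 3.1.2 Higher derivatives

The discounted value of a softmax policy is an expectation over deterministic policies drawn from an exponential family. Lemma 3 bounds the covariance of this family, uniformly in $\theta$. The value therefore extends to a bounded analytic function on a disc.

**Lemma 5.** *In any discounted MDP with rewards in $[0,1]$, let $\sigma=2\min\{\sqrt H/2,|\mathcal S|\}^{1/2}$. For every state $x$, parameter $\theta$, unit vector $w$ and $k\ge1$, the $k$-th Taylor coefficient of $t\mapsto J^{\pi_{\theta+tw}}(x)$ at $0$ has absolute value at most $\sigma^k$.*

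We transfer this bound to the average reward at one fixed discount factor, without letting $\gamma\to1$.

**Lemma 6.** *Consider an MDP in $\mathcal M(\tau,\tau)$, and let $\sigma$ be as in Lemma 5 with $H=4\tau$. For every $\theta$, unit vector $w$ and $k\ge1$, the $k$-th Taylor coefficient of $t\mapsto F(\theta+tw)$ at $0$ has absolute value at most $(5\sigma)^k$.*

#### 3.1.3 Lower bounds

We use the reset versions of two discounted MDPs. Let $H\ge2$ and $\beta=1/(H-1)$.

**Example A.** The states are $0$ and $1$, with rewards $0$ and $1$. State $1$ is absorbing. At state $0$, there are $j$ actions that move to state $1$, where $1\le j\le|\mathcal A|/2$. The other actions stay at $0$.

**Example B.** The states are $-m,\dots,m$, and $\pm m$ are absorbing. The reward is $1$ at $m$ and $0$ elsewhere. At an interior state, every action moves left with probability $q\in(0,1/2]$. Action $1$ also moves right with probability $1/2$. With the remaining probability the state does not change.

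**Lemma 7.** *In Example A, if the moving actions have total probability $x$, then $J^\pi(0)=x/(x+\beta)$.*

*In Example B, suppose that action $1$ has probability $x>0$ at every interior state, and write $J(x)=J^\pi(0)$. Then $0\le J(x)\le(x/(2q))^m$. If $\beta m^2\le q$, then $J(2q)\ge0.324$.*

Example B explains the square root. Within the horizon, a random walk covers about $m=\sqrt H$ states. Shifting one logit by $1/m$ at each of them changes the value by a constant, and this shift has squared length of order $1/m$.

#### 3.1.4 Convergence of policy gradient

Kumar et al. (2024) analyze the update $\pi_{k+1}=\mathrm{Proj}_\Pi[\pi_k+\eta\nabla\rho(\pi_k)]$ through the inequality
$$\rho^{\pi_{k+1}}-\rho^{\pi_k}\ge\frac1{2\eta}\|\pi_{k+1}-\pi_k\|_2^2.\tag{4}$$
We can locate the largest step size for which this argument is valid. Let $\pi^*$ be an optimal policy, $\rho^*$ its average reward, and $C_{PL}=\max_{\pi,s}d^{\pi^*}(s)/d^\pi(s)$.

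**Corollary 1.** *For $\eta=1/(2|\mathcal A|b\tau)$, every MDP in $\mathcal M(b,\tau)$ satisfies (4) and*
$$\rho^*-\rho^{\pi_{k+1}}\le\max\Big\{\frac{256\,|\mathcal S||\mathcal A|\,b\tau\,C_{PL}^2}k,\ 2^{-k/2}(\rho^*-\rho^{\pi_0})\Big\}.$$
*If $\tau\ge3$ and $\eta\ge54/(|\mathcal A|b\tau)$, then (4) fails for some MDP in $\mathcal M(b,\tau)$ and some $\pi_0$.*

The second statement limits the proof technique. It does not say that the algorithm diverges for larger steps.

### 3.2 Extension to Discounted Reward MDPs

**Corollary 2.** *Let $H=1/(1-\gamma)\ge2$ and $0\le\alpha\le1/(2|\mathcal A|)$. Consider the objective $\langle\nu,V^\pi\rangle$, in the worst case over all kernels, all rewards in $[0,1]$ and all initial distributions $\nu$.*

*(a) Its smoothness constant on $\Pi_\alpha$ is*
$$\Theta\Big(\min\Big\{|\mathcal A|H^3,\ \frac{H^2}\alpha,\ \frac{H^{3/2}}{\alpha^{3/2}},\ \frac{|\mathcal S|H}{\alpha^2}\Big\}\Big).$$

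*(b) Under softmax, its $k$-th derivative has norm $\Theta_k\big(H\min\{\sqrt H,|\mathcal S|\}^{k/2}\big)$. For $k=2$ the norm never exceeds $(1-\gamma)^{-3/2}$.*

Thus the cubic bound of Agarwal et al. (2021) is sharp for the direct parameterization, while for softmax its exponent can be halved. Guarantees that are proportional to $L$ improve accordingly. For example, the iteration bound of Yuan et al. (2022) for reaching an approximate stationary point with stochastic gradients improves by a factor of order $\sqrt H$ for tabular softmax policies.

# Appendix

## A Smoothness of the Average Reward

Fix a state $s$. Play $a$ at $s$, and then follow $\pi$ until the first return to $s$. Let $T_a$ be the expected length of this excursion and $R_a$ its expected total reward. Then $T_a\ge1$ and $0\le R_a\le T_a$. Both are smooth functions of the policy at the other states, and neither depends on $\pi_s$. The renewal reward theorem, Kac's formula and the Bellman equation summed along the excursion give, respectively,
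$$\rho^\pi=\frac{\sum_a\pi(a|s)R_a}{\sum_a\pi(a|s)T_a},\qquad d^\pi(s)=\frac1{\sum_a\pi(a|s)T_a},\qquad A^\pi(s,a)=R_a-\rho^\pi T_a.\tag{5}$$

### A.1 Proof of Lemma 1

(a) The definition of $A^\pi$ gives $\operatorname{sp}(A_s^\pi)\le1+b\le2b$.

(b) Shift $v=v^\pi$ so that $\|v\|_\infty\le b/2$. Let $(s,a,s')$ be a stationary transition and put $Y=r(s,a)-\rho^\pi+v(s')$. Then $\mathbb E[Y|s]=v(s)$ and $\mathbb E[Y|s,a]=v(s)+A^\pi(s,a)$. By Jensen's inequality,
$$\mathbb E\,A^\pi(s,a)^2\le\mathbb E(Y-v(s))^2=\mathbb EY^2-\mathbb Ev(s)^2.$$
Since $s$ and $s'$ have the same law, the right side equals
$$\mathbb E(r-\rho^\pi)^2+2\,\mathbb E[(r-\rho^\pi)v(s')]\le\frac14+2\cdot\frac12\cdot\frac b2\le b.$$

(c) By (5), $|A^\pi(s,a)|\le T_a$. Now apply Kac's formula. ∎

### A.2 Proof of Lemma 2

We may assume $u\neq0$.

(a) Write the first formula in (5) as $\rho=N/T$. Then
$$D\rho[z]=\frac{T\cdot DN[z]-N\cdot DT[z]}{T^2}.$$
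Along the line $\pi+tu$ only the policy at $s$ changes. Hence each of $N$, $T$, $DN[z]$ and $DT[z]$ is affine in $t$, and
$$\phi(t):=D\rho(\pi+tu)[z]=\frac{\psi(t)}{(1+ct)^2},\qquad c=\frac{\sum_au(s,a)T_a}{\sum_a\pi(a|s)T_a},$$
for a polynomial $\psi$ of degree at most two.

Let $\delta=\alpha/(2\|u_s\|_\infty)$. Then $|c|\delta\le1/2$, and $\pi+tu\in\Pi_{\alpha/2}$ for $|t|\le\delta$. Let $M$ be the maximum in the statement, so that $|\psi(t)|\le M(1+ct)^2$ on this interval. A central difference is exact for quadratics, so
$$|\psi'(0)|=\frac{|\psi(\delta)-\psi(-\delta)|}{2\delta}\le\frac{M(1+c^2\delta^2)}\delta.$$
Therefore
$$|\phi'(0)|=|\psi'(0)-2c\psi(0)|\le\frac{M(1+|c|\delta)^2}\delta\le\frac{9M\|u_s\|_\infty}{2\alpha}.$$
Finally, $\|u_s\|_\infty\le\operatorname{sp}(u_s)$ because the entries of $u_s$ sum to zero.

(b) Let $p$ be the probability vector with $p_a\propto e^{\theta(s,a)}T_a$, and put $\rho_a=R_a/T_a$. By (5), $F=\sum_ap_a\rho_a$. With $\ell_a=z(s,a)+D(\log T_a)[z]$, differentiation in $\theta$ gives
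$$DF[z]=\sum_ap_a\,D\rho_a[z]+\sum_ap_a\rho_a\ell_a-\Big(\sum_ap_a\rho_a\Big)\Big(\sum_ap_a\ell_a\Big).$$
Fix the logits at all states other than $s$. Then $\rho_a$, $D\rho_a[z]$ and $\ell_a$ are constants, and $DF[z]$ is a polynomial $\psi(p)$ of degree at most two. As $\theta_s$ varies, $p$ ranges over the whole open simplex. By continuity, $|\psi|\le M:=\sup_{\theta'}|DF(\theta')[z]|$ on the closed simplex.

The derivative of $p$ in the direction $u$ is $\dot p_a=p_a(u(s,a)-\langle p,u_s\rangle)$. Put $\delta=1/\operatorname{sp}(u_s)$. Both $p+\delta\dot p$ and $p-\delta\dot p$ lie in the closed simplex, so
$$|D^2F(\theta)[u,z]|=\frac{|\psi(p+\delta\dot p)-\psi(p-\delta\dot p)|}{2\delta}\le M\operatorname{sp}(u_s).\qquad∎$$

### A.3 Proof of Lemma 3

Let $u\in\mathcal U$ be an eigenvector of $B$ with eigenvalue $\lambda$. Choose the swap $z_s=e_a-e_{a'}$ in which $a$ maximizes and $a'$ minimizes $u_s$. Then $\langle u,z\rangle=\sum_s\operatorname{sp}(u_s)>0$. Splitting $u$ into its single-state parts gives
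$$|\lambda|\sum_s\operatorname{sp}(u_s)=|B(u,z)|\le c\sum_s\operatorname{sp}(u_s).$$
Thus every eigenvalue of the symmetric form $B$ lies in $[-c,c]$. ∎

### A.4 Proof of Lemma 4

By continuity we may assume that $\pi$ has full support. Let $u\in\mathcal U$, $x=\max_s\|u_s\|_1$ and $g(s)=\langle u_s,A^\pi_s\rangle$. Since $u_s$ sums to zero, $|\langle u_s,y\rangle|\le\frac x2\operatorname{sp}(y)$ for every vector $y$. Lemma 1(a) then gives $\|g\|_\infty\le xb$.

By (2), $\rho^{\pi+tu}-\rho^\pi=t\langle d^{\pi+tu},g\rangle$. The inner product is the average reward of $\pi+tu$ for the reward $g$. Applying (2) to that reward, we obtain
$$|D^2\rho(\pi)[u,u]|=2\big|\langle d^\pi,P^uv^\pi_g\rangle\big|\le x\operatorname{sp}(v_g^\pi)\le2x^2b\tau.$$
The claim follows from $x^2\le|\mathcal A|\,\|u\|_2^2$. ∎

### A.5 Proof of the Upper Bounds in Theorems 1 and 2

Let $\alpha>0$, $\pi'\in\Pi_{\alpha/2}$, and let $z$ be a swap. Then
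$$\|z_s\|_1\le2,\qquad\sum_a\frac{z(s,a)^2}{\pi'(a|s)}\le\frac4\alpha,\qquad\frac{|z(s,a)|}{\pi'(a|s)}\le\frac2\alpha.$$
Use these in (2) with parts (a), (b) and (c) of Lemma 1 respectively, applying Cauchy–Schwarz for (b). This yields
$$|D\rho(\pi')[z]|\le2\min\Big\{b,\ \sqrt{b/\alpha},\ |\mathcal S|/\alpha\Big\}.$$
Lemmas 2(a) and 3 now give $L(\alpha)\le9\min\{b/\alpha,\sqrt b/\alpha^{3/2},|\mathcal S|/\alpha^2\}$. Together with $L(\alpha)\le L(0)$ and Lemma 4, this proves $L(\alpha)\le9\Lambda$.

For softmax, (2) gives $\partial F/\partial\theta(s,a)=d^\pi(s)\pi(a|s)A^\pi(s,a)$ with $\pi=\pi_\theta$. Parts (b) and (c) of Lemma 1 imply $\|\nabla F\|_1\le\min\{\sqrt b,|\mathcal S|\}$.

Every swap satisfies $|DF[z]|\le\|\nabla F\|_1$. So Lemmas 2(b) and 3 bound the Hessian on $\mathcal U$ by $\sup_\theta\|\nabla F(\theta)\|_1$. Adding a constant to $\theta_s$ does not change $F$, so $\mathcal U^\perp$ lies in the kernel of the Hessian. The bound therefore holds in all directions. ∎

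**Remark.** Apart from Lemma 4, this proof uses only that policies with full support are irreducible. The other bounds thus hold in every communicating MDP, with $b\in[2,\infty]$ bounding the spans of those policies.

### A.6 Comparison of $\tau$ and $C_m$

Kumar et al. (2024) define $\Phi=I-\mathbf1\mathbf1^\top/|\mathcal S|$, $M^\pi=(I-\Phi P^\pi)^{-1}$ and $C_m=\max_\pi\|M^\pi\|_\infty$. By their Lemma 1, $M^\pi\Phi g$ is the version of $v_g^\pi$ whose entries sum to zero. Also $M^\pi\mathbf1=\mathbf1$. Hence $M^\pi g=v^\pi_g+\bar g\mathbf1$, where $\bar g$ is the mean of $g$.

If $\|g\|_\infty\le1$, this gives $\|M^\pi g\|_\infty\le2\tau_0+1$. Conversely, shift $g$ so that $\|g\|_\infty=\operatorname{sp}(g)/2$. Then $\operatorname{sp}(v_g^\pi)\le2\|M^\pi g\|_\infty\le C_m\operatorname{sp}(g)$. ∎

## B Higher Derivatives

### B.1 Proof of Lemma 5

**Step 1: a mixture of deterministic policies.** Let $Z^\pi=\det(I-\gamma P^\pi)$. It is positive, because $\det(I-tP^\pi)$ equals $1$ at $t=0$ and does not vanish on $[0,\gamma]$. The matrix determinant lemma gives
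$$\det\big(I-\gamma P^\pi+(1-\gamma)r^\pi e_x^\top\big)=Z^\pi\big(1+J^\pi(x)\big).$$
In both determinants, row $s$ is the $\pi_s$-average of the rows belonging to the individual actions. Expand both by multilinearity over deterministic policies $f:\mathcal S\to\mathcal A$. The softmax normalizers cancel in the ratio, and we get
$$J^{\pi_\theta}(x)=\sum_f\mu_\theta(f)J^f(x),\qquad\mu_\theta(f)=Z^f\exp\Big(\sum_s\theta(s,f(s))-\Psi(\theta)\Big),$$
where $\Psi$ normalizes $\mu_\theta$ to a probability distribution.

**Step 2: the marginals.** Write $\pi=\pi_\theta$ and fix $(s,a)$. Let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere, and let $G^\pi=(I-\gamma P^\pi)^{-1}$. The $(s,s)$ cofactor of $I-\gamma P^\pi$ does not depend on row $s$. By multilinearity and Cramer's rule,
$$\frac{\partial\Psi}{\partial\theta(s,a)}=\mu_\theta\big(f(s)=a\big)=\pi(a|s)\frac{Z^{\pi'}}{Z^\pi}=\pi(a|s)\frac{G^\pi(s,s)}{G^{\pi'}(s,s)}.\tag{6}$$

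Run $\pi$ from $s$, and stop after each action with probability $1-\gamma$. The expected number of visits to $s$ is $G^\pi(s,s)$. The probability of never returning to $s$ after playing $a$ there is $1/G^{\pi'}(s,s)$. Summing over the time of the last visit shows that (6) is the probability that $a_{\rm last}=a$, where $a_{\rm last}$ is the last action played at $s$.

**Step 3: the covariance.** Let $u\in\mathcal U$ be supported on $s$, and let $z$ be a swap. By Step 2, $D\Psi(\theta)[u]=\mathbb E\,u(s,a_{\rm last})$. Let $n$ be the number of actions in the run, which is geometric with mean $H$. Differentiating the law of the run gives
$$D^2\Psi(\theta)[u,z]=\mathbb E\big[u(s,a_{\rm last})\,Y\big],\qquad Y=\sum_{t<n}\big(z(s_t,a_t)-\langle\pi_{s_t},z_{s_t}\rangle\big).$$
Differentiation under the expectation is valid because $|Y|\le2n$ and the law of $n$ does not depend on $\theta$.

The summands of $Y$ are martingale differences with conditional variance at most $1$. Thus $\mathbb EY=0$ and $\mathbb EY^2\le H$. Centering $u_s$ at its midrange gives
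$$|D^2\Psi(\theta)[u,z]|\le\tfrac12\operatorname{sp}(u_s)\sqrt H.$$
The kernel of $\nabla^2\Psi$ contains $\mathcal U^\perp$, so Lemma 3 yields $\nabla^2\Psi\preceq(\sqrt H/2)I$.

For a unit vector $w$, let $W=\sum_sw(s,f(s))$ with $f\sim\mu_\theta$. Then $D^2\Psi[w,w]=\operatorname{Var}W\le|\mathcal S|$, because $W^2\le|\mathcal S|$ by Cauchy–Schwarz. Together, the two bounds give $\nabla^2\Psi\preceq(\sigma^2/4)I$ at every $\theta$.

**Step 4: analytic continuation.** Let $X=W-\mathbb EW$. For real $t$, Step 3 gives
$$\log\mathbb Ee^{tX}=\Psi(\theta+tw)-\Psi(\theta)-tD\Psi(\theta)[w]\le\sigma^2t^2/8.$$
For complex $\zeta$ with $|\zeta|\le1/\sigma$, it follows that
$$|\mathbb Ee^{\zeta X}-1|\le\mathbb E\Big[e^{|X|/\sigma}-1-\frac{|X|}\sigma\Big]\le\mathbb E\Big[2\cosh\frac X\sigma-2\Big]\le2(e^{1/8}-1)<0.27.$$
Also, $|\mathbb E[(J^f(x)-\frac12)e^{\zeta X}]|\le\frac12e^{1/8}<0.57$. Hence the function
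$$\zeta\mapsto\frac{\mathbb E[(J^f(x)-\frac12)e^{\zeta X}]}{\mathbb Ee^{\zeta X}}$$
is analytic and bounded by $1$ on this disc. By Step 1 it equals $J^{\pi_{\theta+\zeta w}}(x)-\frac12$ for real $\zeta$. Cauchy's estimate completes the proof. ∎

### B.2 Proof of Lemma 6 and of the Upper Bound in Theorem 3

Let $P_t,r_t,d_t,\rho_t$ belong to the policy $\pi_{\theta+tw}$. With $1-\gamma=1/(4\tau)$, put $K_t=(1-\gamma)(I-\gamma P_t)^{-1}$. This is a stochastic matrix with stationary distribution $d_t$.

Any vector $g$ can be written as $g=c\mathbf1+(I-P_0)v$ with $\operatorname{sp}(v)\le\tau\operatorname{sp}(g)$. Then $K_0g=c\mathbf1+(1-\gamma)(v-K_0P_0v)$, so
$$\operatorname{sp}(K_0g)\le2(1-\gamma)\tau\operatorname{sp}(g)=\tfrac12\operatorname{sp}(g).$$
The vector $K_0^ir_0-\rho_0\mathbf1$ has span at most $2^{-i}$ and mean zero under $d_0$. Hence the series $h=\sum_{i\ge1}(K_0^ir_0-\rho_0\mathbf1)$ converges. It satisfies $\operatorname{sp}(h)\le1$ and $K_0(r_0+h)=h+\rho_0\mathbf1$. Define
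$$\Delta_t=K_t(r_t+h)-h-\rho_0\mathbf1.$$
Then $\Delta_0=0$ and $\rho_t-\rho_0=\langle d_t,\Delta_t\rangle$.

Denote $k$-th Taylor coefficients at $t=0$ by a superscript $[k]$. Each entry of $K_t(r_t+h)$ is a normalized discounted value for the reward $r(s,a)+h(s)$, whose span is at most $2$. Lemma 5 therefore gives $\|\Delta^{[k]}\|_\infty\le2\sigma^k$ for $k\ge1$.

Let $a_k$ be the supremum of $|\rho^{[k]}|$ over all rewards in $[0,1]$, with the kernel, $\theta$ and $w$ fixed. For $i\ge1$ and any $g$, we have $|\langle d^{[i]},g\rangle|\le a_i\operatorname{sp}(g)$. Expanding $\langle d_t,\Delta_t\rangle$ gives
$$a_k\le2\sigma^k+4\sum_{i=1}^{k-1}a_i\sigma^{k-i}.$$
Since $2+4\sum_{i=1}^{k-1}5^i=5^k-3$, induction gives $a_k\le(5\sigma)^k$. This proves Lemma 6.

For $H=4\tau$ we have $\sigma=2\sqrt\kappa$, and so $L^{\rm sm}_k\le k!\,10^k\kappa^{k/2}$. ∎

## C Lower Bounds

### C.1 Proof of Lemma 7

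In Example A, $J^\pi(1)=1$ and $J^\pi(0)=\gamma(x+(1-x)J^\pi(0))$. Since $1/\gamma=1+\beta$, this gives $J^\pi(0)=x/(x+\beta)$.

In Example B, put $p=x/2$. The values satisfy $J^\pi(-m)=0$, $J^\pi(m)=1$ and
$$(p+q+\beta)J^\pi(i)=pJ^\pi(i+1)+qJ^\pi(i-1),\qquad|i|<m.$$
The polynomial $p\xi^2-(p+q+\beta)\xi+q$ has roots $0<\xi_-<1<\xi_+$ with product $q/p$. In particular, $\xi_+>q/p$. Solving the recursion gives
$$J(x)=\frac{\xi_+^m-\xi_-^m}{\xi_+^{2m}-\xi_-^{2m}}=\frac1{\xi_+^m+\xi_-^m}\le\Big(\frac pq\Big)^m.$$
If $p=q$, then $\xi_\pm=e^{\pm\varphi}$ with $2\cosh\varphi=2+\beta/q$. Hence $\varphi^2\le\beta/q\le1/m^2$, and $J(2q)\ge1/(2\cosh1)>0.324$. ∎

### C.2 Proof of the Lower Bound in Theorem 1

We pad each example to $|\mathcal S|$ states with absorbing states of reward zero, and pass to its reset MDP. By (3), any fixed derivative of $\rho^\pi$ tends to that of $J^\pi(0)$ as $\nu$ tends to the point mass at $0$. It therefore suffices to prove the lower bound $\Lambda/6400$ for $J^\pi(0)$.

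**A bound from Example A.** Suppose that $2\le H\le\tau$ and $j\alpha H\le1$. Multiply the rewards by $\min\{1,b/H\}$, so that the reset MDP lies in $\mathcal M(b,\tau)$.

Give each moving action probability $\alpha$, and divide the rest equally among the other actions. This policy can be completed to one in $\Pi_\alpha$, and it has $x=j\alpha\le\beta$. Let $u$ be supported on state $0$, with entries $1/j$ on the moving actions and $-1/(|\mathcal A|-j)$ on the others. Then $\|u\|_2^2\le2/j$, and moving along $u$ increases $x$ at unit rate.

The second derivative of $x/(x+\beta)$ has absolute value $2\beta/(x+\beta)^3\ge1/(4\beta^2)\ge H^2/16$. The Hessian norm of $J^\pi(0)$ is therefore at least
$$\frac{jH\min\{H,b\}}{32}.\tag{7}$$

**Case 1: $\alpha b\le1$.** Take $H=\min\{\tau,1/\alpha\}\ge b$ and $j=\lfloor\min\{|\mathcal A|/2,1/(\alpha H)\}\rfloor\ge1$. Then
$$jH\ge\tfrac12\min\{|\mathcal A|H/2,\ 1/\alpha\}\ge\tfrac14\min\{|\mathcal A|\tau,\ 1/\alpha\}.$$
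So (7) is at least $\Lambda/128$.

In the remaining cases, put $\chi=\min\{\sqrt{\alpha b},|\mathcal S|\}$, so that $\Lambda\le\chi/\alpha^2$.

**Case 2: $\alpha b>1$ and $\chi<24$.** Take $H=1/\alpha\in[4,b]$ and $j=1$. Then (7) equals $1/(32\alpha^2)\ge\Lambda/768$.

**Case 3: $\chi\ge24$.** Use Example B with $H=b$, $q=\alpha$ and $m=\lfloor\chi/3\rfloor$. Then $m\ge8$, $m\ge\chi/4$ and $2m+1\le|\mathcal S|$. Also, $\beta m^2\le(2/b)(\alpha b/9)\le q$.

At each interior state, give action $1$ probability $x\in[\alpha,2\alpha]$. Give actions $3,\dots,|\mathcal A|$ probability $\alpha$ each, and give action $2$ the rest. With uniform play at the other states, these policies lie in $\Pi_\alpha$. They form a segment whose direction $u$ satisfies $\|u\|_2^2=2(2m-1)\le4m$.

Let $\delta=4\alpha/m$, so that $2\alpha-2\delta\ge\alpha$. By Lemma 7,
$$J(2\alpha)-2J(2\alpha-\delta)+J(2\alpha-2\delta)\ge0.324-2\Big(1-\frac2m\Big)^m\ge0.324-2e^{-2}>\frac1{25}.$$
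Hence $J''(x)\ge1/(25\delta^2)=m^2/(400\alpha^2)$ for some $x\in[\alpha,2\alpha]$. Dividing by $\|u\|_2^2$ gives at least $m/(1600\alpha^2)\ge\Lambda/6400$. ∎

### C.3 Proof of the Lower Bounds in Theorems 2 and 3

The lower bound in Theorem 2 follows from the one in Theorem 3 with $k=2$ and $b$ in place of $\tau$, because $\mathcal M(b,b)\subseteq\mathcal M(b,\tau)$. As in Appendix C.2, it suffices to treat $J^\pi(0)$.

At each non-absorbing state, let $\theta(s,1)=t+\log(|\mathcal A|-1)$, and set all other logits to zero. Action $1$ then has probability $x(t)=e^t/(1+e^t)\le\frac12e^{t/2}$.

**Case 1: $\kappa<3$.** Use Example A with $H=2$, and let action $1$ be the only moving action. Then $J^\pi(0)=e^t/(1+2e^t)$. This fixed function is not a polynomial, so its $k$-th derivative is nonzero somewhere. This gives the claim with a constant depending only on $k$.

**Case 2: $\kappa\ge3$.** Use Example B with $H=\tau$, $q=1/4$ and $m=\lfloor\kappa/3\rfloor\ge\kappa/6$. Then $2m+1\le|\mathcal S|$ and $\beta m^2\le2/9\le q$. By Lemma 7, the function $\phi(t)=J(x(t))$ satisfies $\phi(0)\ge0.324$ and $0\le\phi(t)\le e^{mt/2}$.

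With $\delta=2\log(5k)/m$, we get
$$\sum_{i=0}^k(-1)^i\binom ki\phi(-i\delta)\ge0.324-\Big[\Big(1+\frac1{5k}\Big)^k-1\Big]\ge1.324-e^{1/5}>0.1.$$
By the mean value theorem for finite differences, $\phi^{(k)}(t)\ge0.1\,\delta^{-k}$ for some $t$. The direction of this line in parameter space has squared norm $2m-1\le2m$. The $k$-th derivative in the corresponding unit direction is therefore at least
$$0.1\Big(\frac m{8\log^2(5k)}\Big)^{k/2}\ge0.1\Big(\frac\kappa{48\log^2(5k)}\Big)^{k/2}.\qquad∎$$

**Remark.** Theorem 3 cannot hold with $b$ in place of $\tau$ when $k\ge5$. Take $|\mathcal S|\ge\sqrt\tau$ and multiply the rewards above by $2/\tau$. The MDP then lies in $\mathcal M(2,\tau)$, while $L_k^{\rm sm}\ge2c_k\tau^{k/4-1}$ is unbounded in $\tau$. By Theorem 2 the span suffices for $k\le2$. We leave the cases $k=3,4$ open.

## D Policy Gradient and Discounted Reward MDPs

### D.1 Proof of Corollary 1

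Appendix B of Kumar et al. (2024) proves the following. If $L\ge L(0)$ and $\eta=1/L$, then (4) holds and
$$\rho^*-\rho^{\pi_{k+1}}\le\max\Big\{\frac{128|\mathcal S|LC_{PL}^2}k,\ 2^{-k/2}(\rho^*-\rho^{\pi_0})\Big\}.$$
(The factor $|\mathcal S|$ appears in their appendix but not in their main text.) Lemma 4 allows $L=2|\mathcal A|b\tau$, which proves the first statement.

For the second statement, take the reset MDP of Example A with $H=\tau$, $j=\lfloor|\mathcal A|/2\rfloor$ and $\nu(0)=1/2$. Let $u$ be the direction used for (7), so that $\|u\|_2^2\le6/|\mathcal A|$. Since $\tau\ge3$, we have $\beta\le3/(2\tau)\le1/2$. Multiply the rewards by
$$c=\frac{4\beta^2\|u\|_2^2}\eta\le\frac b\tau.$$
The MDP lies in $\mathcal M(b,\tau)$, and its average reward is
$$\rho^\pi=c\,\nu(1)+\frac c2\cdot\frac x{x+\beta}.$$

At state $0$, let $\pi_0$ be uniform on the actions that stay, so that $x=0$. The component of $\nabla\rho(\pi_0)$ in $\mathcal U$ is $cu/(2\beta\|u\|_2^2)$. Its component in $\mathcal U^\perp$ does not affect the projection. The point $\pi_0+2\beta u$ is a policy, so it equals $\pi_1$. Then
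$$\rho^{\pi_1}-\rho^{\pi_0}=\frac c3<\frac c2=\frac1{2\eta}\|\pi_1-\pi_0\|_2^2.\qquad∎$$

### D.2 Proof of Corollary 2

If $\nu$ has full support, (3) shows that $\langle\nu,V^\pi\rangle$ is $H$ times the average reward of an MDP in $\mathcal M(H,H)$. Theorems 1–3 with $b=\tau=H$ give the upper bounds. They extend to every $\nu$ by continuity, since the objective is linear in $\nu$.

For $b=\tau=H$, each MDP used in Appendix C has a kernel $\gamma'P+(1-\gamma')\nu$ with $\gamma'\le\gamma$. This is the reset kernel, at discount $\gamma$, of $(\gamma'/\gamma)P+(1-\gamma'/\gamma)\nu$. By (3), the lower bounds transfer with the same factor $H$. ∎
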